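# Lipschitz distance and overlapping hierarchical clustering with one extra class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single link clustering finds a classification tree nearest to a given metric in Lipschitz distance. We treat the same problem for hierarchies in which a point may lie in $k$ classes on each level, with $k\ge2$ fixed, and in which the diameters of all subsets are to be reproduced. Bounded distortion then corresponds to Assouad–Nagata dimension at most $k-1$. If an $n$-point metric space has such a hierarchy with distortion $c$, a deterministic polynomial time algorithm finds one with $k+1$ classes per point and distortion $(c\log n)^{O(\log\log n)}$. Its output consists of $k+1$ trees. For subsets of $\mathbf R^D$ the bound is $(cD)^{O(\log D)}$. Without the extra class, every constant distortion is NP-hard to reach, even when $c$ is bounded in terms of $k$, and distortion $\exp((\log n)^{1/2-\varepsilon})$ cannot be reached in polynomial time unless NP has quasi-polynomial time algorithms.

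*Mathematics Subject Classification 2020:* 62H30, 54F45, 54E35, 68W25, 68Q17.

*Key words & Phrases:* Lipschitz distance, overlapping clustering, Assouad–Nagata dimension, sparse cover, approximation algorithm.

## 1. Overlapping classifications.

Let $(M,d)$ be a metric space with $n\ge4$ points. A *$k$-fold classification* of $M$ is a sequence of covers of $M$ by subsets, called classes,

$$\{\text{singletons}\}=\mathcal U_0\preceq\mathcal U_1\preceq\dots\preceq\mathcal U_m=\{M\},\tag{1.1}$$

together with levels $0<d_1<\dots<d_m$. Each class of $\mathcal U_{j-1}$ must lie in a class of $\mathcal U_j$, and no point may belong to more than $k$ classes of the same cover. For a subset $A$ with at least two points put

$$\operatorname{lev}(A)=\min\{d_j:\ A\text{ lies in a class of }\mathcal U_j\}.\tag{1.2}$$

A 1-fold classification is a classification tree. Any $k$ trees with common levels form a $k$-fold classification, in which $\mathcal U_j$ is the union of their $j$-th partitions.

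Allowing overlap is an old remedy for the chaining of single link clustering [Jardine and Sibson, 1971]. The gain can be large. For $n$ equally spaced points on a line, one tree has distortion at least $n-1$, while two trees achieve bounded distortion.

## 2. Lipschitz distance.

The Lipschitz distance between a classification $\mathcal U$ and the metric is

$$\delta_L(\mathcal U,d)=\log\left(\max_A\frac{\operatorname{lev}(A)}{\operatorname{diam}A}\cdot\max_A\frac{\operatorname{diam}A}{\operatorname{lev}(A)}\right).\tag{2.1}$$

The number inside the logarithm is the *distortion*. Let $\delta_k(M)$ be the infimum of (2.1) over all $k$-fold classifications.

The second maximum is attained on a pair, and the first on a set of at most $k+1$ points. Indeed, if $A$ lies in no class of $\mathcal U_j$, this is witnessed by one point $x\in A$ and one point of $A$ outside each class containing $x$. So (2.1) can be evaluated in polynomial time for fixed $k$. For $k=1$ it is the distance studied in [Hazewinkel, 1995]. There $\delta_1(M)$ is determined exactly, it is at most $\log(n-1)$, and single link clustering attains it.

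If $\delta_k(M)<\log c$, then the following holds.

**(2.2)** For every $s>0$ there is a cover of $M$ by classes of diameter at most $cs$, with no point in more than $k$ classes, such that every set of diameter at most $s$ lies in a class.

To see this, rescale the levels so that $\operatorname{diam}\le\operatorname{lev}\le c\operatorname{diam}$ and take the last cover of level at most $cs$, or the singletons if there is none. Conversely, for $c>1$, the covers (2.2) with $s$ running through the powers of $c$ give $\delta_k(M)\le2\log c$. Condition (2.2) is one of the standard forms of the statement that the Assouad–Nagata dimension is at most $k-1$ [Assouad, 1982; Lang and Schlichenmaier, 2005].

From now on $k\ge2$ is fixed, and the constants in $O(\cdot)$ depend only on $k$. So does the degree of a polynomial running time. Inputs to algorithms are rational.

**2.3. Theorem.** *There is a deterministic polynomial time algorithm which, given an $n$-point metric space $M$, finds $k+1$ classification trees whose union $\mathcal U$ satisfies*
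$$\delta_L(\mathcal U,d)=O\big((\delta_k(M)+\log\log n)\log\log n\big).$$
*If $M$ is given as a subset of $\mathbf R^D$, $D\ge2$, with an $\ell_p$ metric, then $\log\log n$ may be replaced by $\log D$ in both places.*

**2.4. Theorem.** *Call $M$ good if it has $k$ classification trees whose union is at Lipschitz distance at most $a_k=2\log(108k^3)$ from $d$.*

*(i) For every constant $b\ge a_k$ it is NP-hard to distinguish good spaces from spaces with $\delta_k(M)>b$.*

*(ii) Let $\varepsilon>0$. Unless every problem in NP can be solved in deterministic quasi-polynomial time, no polynomial time algorithm finds, for every sufficiently large good space, a $k$-fold classification with $\delta_L(\mathcal U,d)\le(\log n)^{1/2-\varepsilon}$.*

Thus on good spaces Lipschitz distance $O((\log\log n)^2)$ is attainable with $k+1$ classes, whereas under the stated assumption $(\log n)^{1/2-\varepsilon}$ is not attainable with $k$. In this quantitative sense the Assouad–Nagata dimension can be computed to within one, but not exactly.

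**2.5. Remark.** The constructions that apply to all metric spaces give, for a fixed number of classes, a distortion that is a power of $n$ [Awerbuch and Peleg, 1990; Linial and Saks, 1993]. That is a Lipschitz distance of order $\log n$. The same holds for tree covers, where only pairs are to be reproduced [Bartal, Fandina, and Neiman, 2022; Petruschka, Petruschka, and Tzalik, 2026]. The closest earlier work on guarantees relative to the given space is [Krauthgamer and Roughgarden, 2011], where the number of classes per point, at one scale, is approximated within a logarithmic factor. I know of no earlier algorithm for general metric spaces that loses only a bounded number of classes and has distortion $n^{o(1)}$ whenever $\delta_k(M)$ is bounded.

**2.6. Remark.** The algorithm never looks for the optimal classification. The existence of that classification implies an identity between chains (Section 3), which makes two linear problems solvable (Section 5). Their solutions give a Lipschitz rule for replacing $k+2$ weighted nearby points by $k+1$ (Section 6). This rule is applied in $O(\log\log n)$ parallel rounds (Section 7).

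Lowering dimension by means of cohomology goes back to Alexandroff. A large scale version with bounded integer cochains is in [Dranishnikov, 2009]. Rounding real cochains to integer ones in order to build Lipschitz maps is an idea used in [Chambers, Dotterrer, Manin, and Weinberger, 2018].

## 3. A universal obstruction.

Chains are oriented simplicial chains in the full simplex with vertex set $M$, with integer coefficients unless stated otherwise. A simplex with a repeated vertex is zero. For chains and for vectors, $\|\cdot\|$ is the sum of the absolute values of the coefficients. The cone from a point $x$ over a chain $z$ is written $x*z$. If $z$ is a cycle (with coefficient sum zero, in degree 0), then $\partial(x*z)=z$.

Let $K(s)$ be the complex of subsets of $M$ of diameter at most $s$. Put $B=2(k+2)!$.

**3.1. Proposition.** *Let $\delta_k(M)<\log c$, $\lambda=3c$ and $s>0$. There are homomorphisms $H$ from the $q$-chains of $K(s)$ to $(q+1)$-chains, $0\le q\le k$, with the following properties. For each simplex $\alpha$, we have $\|H\alpha\|\le B$, and the vertices of $\alpha$ and $H\alpha$ together form a set of diameter at most $\lambda s$. Moreover*
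$$\partial H\alpha+H\partial\alpha=\alpha\qquad\text{if }\dim\alpha=k.\tag{3.2}$$

*Proof.* Take the cover (2.2) and choose a point in each class. For each simplex $\beta$ of $K(s)$ choose a class containing $\beta$, and let $p(\beta)$ be its chosen point. The set
$$V(\alpha)=\alpha\cup\{p(\beta):\emptyset\ne\beta\subset\alpha\}$$
increases with $\alpha$ and has diameter at most $s+2cs\le\lambda s$.

Let $\psi$ be the chain map which subdivides barycentrically and then sends the barycentre of $\beta$ to $p(\beta)$. For a $q$-simplex $\alpha$, the chain $\psi\alpha$ has its vertices in $V(\alpha)$ and norm at most $(q+1)!$. The classes chosen for a flag $\beta_0\subset\dots\subset\beta_k$ all contain $\beta_0$, so two of them coincide. Hence $\psi=0$ in degree $k$.

Choose a vertex $x_\alpha$ of each simplex and define inductively
$$H\alpha=x_\alpha*(\alpha-\psi\alpha-H\partial\alpha),$$
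with the last term absent in degree 0. By induction the chain in parentheses is a cycle, $\partial H+H\partial=\mathrm{id}-\psi$, and $H\alpha$ has its vertices in $V(\alpha)$. Also by induction,
$$\|H\alpha\|\le1+(q+1)!+(q+1)\cdot2(q+1)!\le2(q+2)!.\qquad\square$$

**3.3. Remark.** The proof also works for $k=1$. Sum (3.2) along a path from $x$ to $y$ with steps at most $s$, and take boundaries. This gives $x-\partial Hx=y-\partial Hy\neq0$, whence $d(x,y)\le6cs$. Up to the factor 6 this is the lower bound of [Hazewinkel, 1995].

## 4. Coloured partitions and weightings.

The two constructions of this section are standard. For the first see [Awerbuch and Peleg, 1990; Linial and Saks, 1993]. For versions of the second see [Lang and Schlichenmaier, 2005; Le, Pham, Than, and Tran, 2026].

Put $N=\lfloor\log_2n\rfloor+1$. If $M\subset\mathbf R^D$, put $N=D+1$ instead and use the $\ell_\infty$ metric. Passing from $\ell_p$ to $\ell_\infty$ changes (2.1) by at most $\log D$, which does not affect Theorem 2.3.

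**4.1. Lemma.** *Given $s>0$, one can partition $M$ in polynomial time into clusters of diameter at most $2Ns$, and colour these with $N$ colours, so that distinct clusters of the same colour are more than $s$ apart.*

*Proof.* Treat the colours in turn. At the start of a colour all unclustered points are available. Pick an available point $x$, and let $A_j$ be the set of available points within $js$ of $x$. Take the least $j\ge0$ with $|A_{j+1}|\le2|A_j|$; then $j\le\log_2n$. Make $A_j$ a cluster, declare $A_{j+1}$ unavailable, and repeat. Each colour clusters at least half of the remaining points, so $N$ colours suffice.

In $\mathbf R^D$, let grid $i$, for $0\le i\le D$, have walls at $2si+2sN\mathbf Z$ in each coordinate. A given coordinate of $x$ is at distance less than $s$ from a wall of at most one grid. So for some $i$ the point $x$ is at distance at least $s$ from all walls of grid $i$. Assign $x$ to its cube in that grid, with colour $i$. $\square$

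A *$q$-weighting at scale $r$ with ratio $C$* assigns to each $x\in M$ a probability vector $\mu_x$ on some set of labels, such that:

- each $\mu_x$ has at most $q$ nonzero entries;
- $\|\mu_x-\mu_y\|\le d(x,y)/r$;
- $d(x,y)\le Cr$ whenever the supports of $\mu_x$ and $\mu_y$ meet.

**4.2. Lemma.** *Let $q\ge2$ and $C\ge1$. From $q$-weightings with ratio $C$ at all scales one obtains $q$ classification trees whose union has distortion at most $(4q^2C)^2$. The construction uses polynomially many scales and, given the weightings, polynomial time.*

*Proof.* Put $\epsilon=1/(2q^2)$. Consider the weighting at scale $r$, and add $q+1$ unused labels. For a set $J$ of labels with $1\le|J|\le q$, let
$$M_J=\{x:\ \mu_x(a)\ge\mu_x(b)+q^{-2}\text{ for all }a\in J,\ b\notin J\}.$$
The largest entry of $\mu_x$ is at least $1/q$ and the $(q+1)$-th largest is zero, so these sets cover $M$. They have diameter at most $Cr$.

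Suppose $x\in M_J$ and $y\in M_{J'}$, with $J\ne J'$ of equal size. A label in $J\setminus J'$ and a label in $J'\setminus J$ show that $\|\mu_x-\mu_y\|\ge2q^{-2}$, so $d(x,y)\ge4\epsilon r$. Let $M_J^+$ be the closed $\epsilon r$-neighbourhood of $M_J$. For fixed $|J|$ the sets $M_J^+$ are at least $2\epsilon r$ apart. Every set of diameter at most $\epsilon r$ lies in some $M_J^+$.

Let $r_0$ be the least positive distance, $r_j=(2C/\epsilon)^jr_0$ and $d_j=2Cr_j$. Tree $i$ starts with the singletons. To form its $j$-th partition, take each $M_J^+$ at scale $r_j$ with $|J|=i$, and merge the classes of the previous partition that meet it. By induction those classes have diameter at most $2Cr_{j-1}=\epsilon r_j$. So each meets at most one such set, and the new classes have diameter at most $(C+4\epsilon)r_j\le d_j$. At the first $j$ with $\epsilon r_j\ge\operatorname{diam}M$, finish every tree with $\{M\}$.

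If $\epsilon r_{j-1}<\operatorname{diam}A\le\epsilon r_j$, then
$$\operatorname{diam}A\le\operatorname{lev}(A)\le d_j\le(2C/\epsilon)^2\operatorname{diam}A.\qquad\square$$

## 5. Small cycles.

Fix $c\ge1$, $\lambda=3c$ and $r>0$. Apply Lemma 4.1 with $s=5\lambda^2r$. Choose a point in each cluster, and let $f:M\to M$ send each point to the chosen point of its cluster. The induced maps on chains and on probability vectors are also written $f$.

For a simplex $\alpha$, let $Z(\alpha,\rho)$ be the group of $k$-cycles with vertices in $f(\{y:d(y,\alpha)\le\rho\})$.

**5.1. Lemma.** *There is a polynomial time procedure which either fails or finds a homomorphism $g$ from the $k$-chains of $K(r)$ to $k$-cycles such that*
$$g\partial\sigma=f\partial\sigma,\qquad g\tau\in Z(\tau,2\lambda^2r),\qquad\|g\tau\|=O(N^{k+1})\tag{5.2}$$
*for all $(k+1)$-simplices $\sigma$ and $k$-simplices $\tau$ of $K(r)$. It does not fail if $\delta_k(M)<\log c$.*

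*Proof.* The procedure has three steps.

First, find a homomorphism $g_0$ on the $k$-chains of the larger complex $K(\lambda r)$ with
$$g_0\partial\sigma=f\partial\sigma,\qquad g_0\tau\in Z(\tau,\lambda^2r)\tag{5.3}$$
for all $(k+1)$-simplices $\sigma$ and $k$-simplices $\tau$ of that complex. No bound is put on the coefficients. So this is a system of linear equations over $\mathbf Z$, of size $n^{O(1)}$.

Second, find for each $(k-1)$-simplex $\beta$ of $K(r)$ a rational cycle $u\beta$ such that, with $u$ extended linearly,
$$u\beta\in Z(\beta,2\lambda^2r)\otimes\mathbf Q,\qquad\|g_0\tau-u\partial\tau\|\le(k+2)B\tag{5.4}$$
for all $k$-simplices $\tau$ of $K(r)$. This is a linear program. Both problems can be solved in polynomial time [Schrijver, 1986]. The procedure fails if either has no solution.

Third, round $u$. The $2\lambda^2r$-neighbourhood of $\beta$ has diameter at most $s$. It therefore meets at most one cluster of each colour, and its image $W$ under $f$ has at most $N$ points. Fix $v\in W$. The cycles $\partial(v*\tau')$, with $\tau'$ a $k$-simplex on $W\setminus\{v\}$, form a basis of $Z(\beta,2\lambda^2r)$. There are at most $N^{k+1}$ of them, each of norm $k+2$. Rounding down the coordinates of $u\beta$ in this basis gives an integer cycle $\bar u\beta$ with $\|u\beta-\bar u\beta\|\le(k+2)N^{k+1}$. Put $g=g_0-\bar u\partial$. The first two conditions of (5.2) hold, and
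$$\|g\tau\|\le(k+2)B+(k+1)(k+2)N^{k+1}.$$

Now let $\delta_k(M)<\log c$. Let $H$ and $H'$ be given by Proposition 3.1 at the scales $r$ and $\lambda r$. By (3.2), $\partial H'\partial\sigma=\partial\sigma$. Thus $f\partial H'$ solves (5.3).

Let $g_0$ be any solution of (5.3), and let $\tau$ be a $k$-simplex of $K(r)$. Since $H$ takes values in chains of $K(\lambda r)$, (3.2) and (5.3) give
$$g_0\tau=g_0\partial H\tau+g_0H\partial\tau=f\partial H\tau+(g_0H)\partial\tau.\tag{5.5}$$
Here $\|f\partial H\tau\|\le(k+2)B$. Also $g_0H\beta\in Z(\beta,\lambda r+\lambda^2r)\subset Z(\beta,2\lambda^2r)$. Hence $u=g_0H$ solves (5.4). $\square$

**5.6. Remark.** This is where the extra class is spent. Finding a small integer solution of a linear system is hard in general. But (5.3) is posed in degree $k$, one above the dimension of the nerves of the unknown covers. In that degree, by (5.5), every integer solution differs from a small one by a coboundary, and coboundaries can be rounded.

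## 6. From $k+2$ points to $k+1$.

Identify a simplex with the set of probability vectors on its vertices, with the metric given by $\|\cdot\|$. For $W\subset M$, let $S(W)$ be the $k$-skeleton of the simplex on $W$. It consists of the probability vectors on $W$ with at most $k+1$ nonzero entries. This space is $(k-1)$-connected. Since $k\ge2$, the Hurewicz theorem identifies $\pi_k(S(W))$ with the group of $k$-cycles with vertices in $W$.

**6.1. Lemma.** *Let $g$ be a homomorphism from the $k$-chains of $K(r)$ to $k$-cycles with $g\partial\sigma=f\partial\sigma$ for all $(k+1)$-simplices $\sigma$. Suppose $\|g\tau\|\le T$ for all $k$-simplices $\tau$, where $T\ge2$ is an integer. Let $W(\alpha)$ consist of $f(\alpha)$ and the vertices of the cycles $g\tau$, for $\tau$ a $k$-face of $\alpha$.*

*Then there is a continuous piecewise linear map $F$ on the $(k+1)$-skeleton of $K(r)$ which sends each simplex $\alpha$ into $S(W(\alpha))$ and is $T^{O(1)}$-Lipschitz on it. Its linear pieces can be listed in time polynomial in $n$ and $T$.*

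*Proof.* This is the usual obstruction argument, arranged so that it uses only finitely many model maps and homotopies, which depend on $k$ alone. By simplicial approximation the models can be taken piecewise linear with rational data. They are fixed once and for all. Call a piecewise linear map *tame* if its pieces are $T^{O(1)}$-Lipschitz and can be listed in polynomial time.

*Letters and words.* Let $I=[0,1]$. Fix a map $b:(I^k,\partial I^k)\to(\partial\Delta^{k+1},e_0)$ of degree one, where $e_0$ is the first vertex. Given points $v,t_0,\dots,t_k$ of $M$, not necessarily distinct, compose $b$ with the linear map that sends the vertices of $\Delta^{k+1}$ to these points in order. The result maps into $S(\{v,t_0,\dots,t_k\})$ and has class $\partial[v,t_0,\dots,t_k]$. Call these maps, and their mirror images in the first coordinate, *letters at $v$*. The constant map is a letter.

Let $\Sigma=\partial I^{k+1}$, with bottom face $I^k$ and a base point $*$ in the top face. A *word at $v$* is a map on $\Sigma$ obtained by cutting $I^k$ into slabs along the first coordinate, putting a rescaled letter at $v$ on each slab, and sending the rest of $\Sigma$ to $v$. Its class is the sum of the classes of its letters. Since $z=\partial(v*z)$, every $k$-cycle $z$ of norm at most $T$ is the class of a word at $v$ with $T$ equal slabs, using only $v$ and the vertices of $z$. All words below have $O(T)$ slabs, each of width at least a constant times $1/T$.

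The Hurewicz theorem provides two moves. Each takes place in the space $S(W)$ on the points involved.

(a) Two adjacent letters at $v$ can be deformed, with the boundary of their union fixed, into any two letters at $v$ with the same total class.

(b) A letter at $v'$ can be deformed into $k+2$ adjacent letters at $v$, using no new point except $v$. At time $t$ the boundary of the cube goes to $(1-t)v'+tv$.

Each move involves boundedly many points, so up to renaming points there are only finitely many moves.

Applying (b) to all letters at once changes the base point of a word by a tame homotopy. Further, *a word of class zero is tamely null-homotopic, using no new points.* Indeed, a nonzero class $\partial(v*\tau)$ contains exactly one simplex not containing $v$, namely $\tau$. So the nonzero classes of the letters cancel in pairs. With $O(T^2)$ moves (a) we bring the partners together and replace all letters by constants.

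*Definition of $F$ on the $k$-skeleton.* Order $M$, and orient simplices by this order. On the $(k-1)$-skeleton put $F=f$. Attach $\Sigma$ by its base point to the first vertex of $\Delta^k$. Fix a map $\pi:\Delta^k\to\Delta^k\vee\Sigma$ that is the identity on $\partial\Delta^k$ and carries the fundamental class to $[\Delta^k]+[\Sigma]$. For a $k$-simplex $\tau$, let $\omega_\tau$ be a word of class $-g\tau$ at the $f$-image of the first vertex of $\tau$. On $\tau$ put $F=(f\vee\omega_\tau)\circ\pi$.

*Extension over $\sigma=[x_0,\dots,x_{k+1}]$.* Let $\tau_i$ be the face omitting $x_i$, and let $v=f(x_0)$. The words $\omega_{\tau_i}$ with $i\ge1$ are at $v$, and $\omega_{\tau_0}$ is at $f(x_1)$.

Form a polyhedron $Y$ from $\partial\sigma$ as follows. Attach copies $\Sigma_1,\dots,\Sigma_{k+1}$ of $\Sigma$ at $x_0$. Attach a cylinder $\Sigma\times I$ by identifying $\{*\}\times I$ with the edge from $x_1$ to $x_0$, and write $\Sigma_0=\Sigma\times\{1\}$. Then $Y$ is homotopy equivalent to a wedge of $k$-spheres.

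Define a tame map $\Phi:Y\to S(W(\sigma))$ to be $f$ on $\partial\sigma$, the word $\omega_{\tau_i}$ on $\Sigma_i$ for $i\ge1$, and the change of base point of $\omega_{\tau_0}$ on the cylinder. The copies of $\pi$ on the faces fit together to a map $\Pi:\partial\sigma\to Y$, where the face $\tau_0$ uses the sphere $\Sigma\times\{0\}$. We have $F|_{\partial\sigma}=\Phi\Pi$, and the class of $\Pi$ is
$$[\partial\sigma]+\sum_i(-1)^i[\Sigma_i].\tag{6.2}$$

Let $E\subset Y$ be the union of the closures of the sets $\Sigma_i\setminus I^k$, for $0\le i\le k+1$. It is a wedge of discs, and $\Phi(E)=\{v\}$. Define $\kappa:\Sigma\to Y$ using $k+3$ disjoint slabs of $I^k$. The first slab is mapped to $\partial\sigma$ by $b$. The others are mapped by rescaling onto the bottom faces of $\Sigma_0,\dots,\Sigma_{k+1}$, with the first coordinate reversed for odd $i$. The rest of $\Sigma$ is mapped into $E$, which is possible because $E$ is contractible.

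The class of $\kappa$ is again (6.2). After identifying $\partial\sigma$ with $\Sigma$, the Hurewicz theorem therefore gives a homotopy from $\Pi$ to $\kappa$. The objects $Y,\Pi,\kappa$ and this homotopy depend only on $k$. So $F|_{\partial\sigma}$ is tamely homotopic to $\Phi\kappa$. But $\Phi\kappa$ is a word at $v$ of class $f\partial\sigma-g\partial\sigma=0$. Hence $F|_{\partial\sigma}$ is tamely null-homotopic in $S(W(\sigma))$. Put the null-homotopy on a collar of $\partial\sigma$ and extend by a constant. $\square$

**6.3. Corollary.** *If the procedure of Lemma 5.1 does not fail, it yields in polynomial time a piecewise linear map $F_r$ with the following properties. It is defined on the nonnegative vectors $\mu$ on $M$ whose support has at most $k+2$ points and diameter at most $r$. The vector $F_r\mu$ is nonnegative and has the same total mass as $\mu$. Its support has at most $k+1$ points, each within $12N\lambda^2r$ of the support of $\mu$. Finally,*
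$$\|F_r\mu-F_r\mu'\|\le N^{O(1)}\|\mu-\mu'\|.$$

*Proof.* Apply Lemma 6.1 with $T=O(N^{k+1})$. The map $f$ moves points by at most $10N\lambda^2r$, so by (5.2) every point of $W(\alpha)$ is within $12N\lambda^2r$ of $\alpha$. Extend by $F_r(t\mu)=tF(\mu)$ for $t\ge0$. If $F$ is $L$-Lipschitz on a simplex, then $F_r$ is $(2L+1)$-Lipschitz on the cone over it.

For general $\mu,\mu'$, let $\mu''$ be their coordinatewise minimum. It lies in the cones over both supports, and $\|\mu-\mu'\|=\|\mu-\mu''\|+\|\mu''-\mu'\|$. So the same Lipschitz bound holds. $\square$

## 7. Clustering with one extra class.

A *slot* is a nonnegative vector on $M$ with at most one nonzero entry. A *row* is a finite sequence of slots. The distance between two rows of equal length is the sum of the distances between corresponding slots. Write $e_x$ for the unit vector at $x$.

A nonnegative vector $\mu$ with at most $k+1$ nonzero entries can be *split* into a row of $k+1$ slots as follows. For nonempty $J\subset M$ put
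$$\gamma_J(\mu)=\max\Big(0,\ \min_{a\in J}\mu(a)-\max_{b\notin J}\mu(b)\Big),$$
where an empty maximum is zero. The sets $J$ with $\gamma_J(\mu)>0$ are nested subsets of the support, and $\mu=\sum_J\gamma_J(\mu)\mathbf 1_J$. Using a fixed order on $M$, let slot $i$ be
$$\sum_{|J|=i}i\,\gamma_J(\mu)\,e_{\min J},\qquad1\le i\le k+1.\tag{7.1}$$
Splitting preserves total mass and uses only points of the support. It is $O(1)$-Lipschitz, because each $\gamma_J$ is 2-Lipschitz and at most $2k+2$ sets $J$ contribute when two vectors are compared.

*Proof of Theorem 2.3.* Fix $c$ and $r$, and suppose for now that no call to Lemma 5.1 fails. We construct a $(k+1)$-weighting.

Apply Lemma 4.1 with $s=2r$ and choose a point $p_V$ in each cluster $V$. Give each $x\in M$ a row of $N$ slots, the $i$-th being
$$\sum_{V\text{ of colour }i}\max\big(0,\,1-d(x,V)/r\big)\,e_{p_V}.$$
At most one term of this sum is nonzero. The row has total mass at least 1, it is a $(2N/r)$-Lipschitz function of $x$, and it is supported within $5Nr$ of $x$.

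Suppose that the rows have length $q\ge k+2$ and that the row of each $x$ is supported within $R$ of $x$. Choose $\lfloor q/(k+2)\rfloor$ disjoint groups of $k+2$ positions, the same for all $x$. In each group, add the slots, apply $F_{2R}$, and split the result by (7.1). Leave the remaining slots alone. Such a round has the following effects.

- The total mass is unchanged.
- The length becomes $q-\lfloor q/(k+2)\rfloor\le\big(1-\frac1{2k+4}\big)q$.
- The Lipschitz constant is multiplied by at most $N^{O(1)}$.
- The radius $R$ may be replaced by $25N\lambda^2R$.

After $O(\log N)$ rounds the length is at most $k+1$. Add the slots and divide by the total mass to get $\mu_x$. As the mass is at least 1, this at most doubles the Lipschitz constant. Thus $x\mapsto\mu_x$ is $(\Lambda/r)$-Lipschitz with $\Lambda=N^{O(\log N)}$, and $\mu_x$ is supported within $(Nc)^{O(\log N)}r$ of $x$. This is a $(k+1)$-weighting at scale $r/\Lambda$ with ratio $(Nc)^{O(\log N)}$.

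Since $r$ was arbitrary, Lemma 4.2 gives $k+1$ trees with
$$\delta_L(\mathcal U,d)=O\big((\log c+\log N)\log N\big).\tag{7.2}$$

Run this construction for $c=2,4,8,\dots$ until it completes without failure. By Lemma 5.1 that happens for some $c\le2e^{\delta_k(M)}\le2n$. Then (7.2) is the asserted bound, for both choices of $N$.

There are polynomially many calls to Corollary 6.3. Within a group, each round applies a linear map in boundedly many variables whose coefficients have polynomial length. There are only $O(\log N)$ rounds, so all numbers keep polynomial length. The running time is therefore polynomial. $\square$

## 8. Example: the extra class is needed.

This section proves Theorem 2.4. A hard linear system is encoded in a 2-complex, which is then substituted into itself in the manner of a Pontryagin surface. Lattice problems were used to prove hardness of a Lipschitz mapping problem in [Brady, Guth, and Manin, 2019]. The following lemma adapts the reductions of [Arora, Babai, Stern, and Sweedyk, 1997; Dinur, 2002].

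**8.1. Lemma.** *Given a 3-CNF formula of size $\nu\ge2$ and an integer $L\ge2$, one can construct in time $\nu^{O(\log L)}$ a homogeneous linear system with a distinguished unknown $x_0$. Each equation has at most three terms, with coefficients $\pm1$. If the formula is satisfiable, there is a solution in $\{-1,0,1\}$ with $x_0=1$. If it is not, every integer solution with all entries in $[-L,L]$ has $x_0=0$.*

*Proof.* We use the label cover theorem [Arora, Lund, Motwani, Sudan, and Szegedy, 1998; Raz, 1998]. In time $\nu^{O(\log L)}$ it produces a bipartite graph with at least one edge, an alphabet $A_u$ for each vertex $u$, and a map $\pi_{uv}:A_u\to A_v$ for each edge $(u,v)$. If the formula is satisfiable, some choice of $a_u\in A_u$ has $\pi_{uv}(a_u)=a_v$ on all edges. Otherwise every choice achieves this on less than a fraction $L^{-4}$ of the edges.

Embed each alphabet in $\mathbf F_2^h$, with $h$ least possible. Take unknowns $x_0$, $x_{u,a}$ for $a\in A_u$, and $y_{u,\xi}$ for $\xi\in\mathbf F_2^h$, with the equations
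$$\sum_ax_{u,a}=x_0,\qquad\sum_{\pi_{uv}(a)=b}x_{u,a}=x_{v,b},\qquad\sum_a(-1)^{\langle\xi,a\rangle}x_{u,a}=y_{u,\xi}.$$
Introduce the partial sums as further unknowns, to get equations with at most three terms. A choice that satisfies all edges gives a solution with $x_{u,a_u}=1$ and the other $x_{u,a}$ zero. All its entries lie in $\{-1,0,1\}$.

Conversely, take an integer solution bounded by $L$ with $x_0\ne0$. By Parseval's identity $\sum_ax_{u,a}^2\le L^2$. So each set $\{a:x_{u,a}\ne0\}$ has between 1 and $L^2$ elements. On each edge, the second equation shows that the two sets contain a matching pair. Choosing each $a_u$ independently and uniformly from its set satisfies each edge with probability at least $L^{-4}$. Hence the formula is satisfiable. $\square$

*The complex $G$.* Take an oriented hexagon for each unknown. The hexagons share one base vertex and are otherwise disjoint. The hexagon of $x_0$ is the *rim*. Regard it as the boundary of a triangle with bisected sides, with the base vertex as a corner.

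Each equation gives a closed walk $w_0,\dots,w_l=w_0$ from the base vertex, with $l\le18$, which goes round the hexagons of its terms according to their signs. Fill it with a disc as follows. Put $(i,0)=w_i$ and take new vertices $(i,j)$ for $i\in\mathbf Z/l$ and $1\le j\le9$. For $0\le j\le8$ add the triangles
$$\{(i,j),(i+1,j),(i+1,j+1)\},\qquad\{(i,j),(i,j+1),(i+1,j+1)\}.$$
Cone off the ring $j=9$ with one more vertex. Call the resulting complex $G$. A simplex of $G$ with all its vertices on the rim is a vertex or an edge of the rim. Two further properties hold.

**(8.2)** The sums of any integer 1-cocycle of $G$ round the hexagons solve the linear system.

**(8.3)** Suppose the formula is satisfiable. Label the corners of the rim $0,1,2$ in order from the base vertex, and give each midpoint the label of an adjacent corner. Then this labelling extends to $G$ with at most two labels on each triangle.

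Property (8.2) holds because each of the walks bounds a disc. For (8.3), take the solution in $\{-1,0,1\}$. Label each remaining hexagon by $\mathbf Z/3$ so that its winding number is the value of its unknown. The rim has winding number $1=x_0$. The labels along the walk of an equation then lift to integers $h_i$ with $h_0=h_l=0$ and $|h_{i+1}-h_i|\le1$, so that $|h_i|\le9$. Give $(i,j)$ the integer nearest to $h_i$ in $[j-9,9-j]$, and give the cone vertex 0. Adjacent vertices of the disc receive integers differing by at most 1. Reducing modulo 3 proves (8.3).

*The metric space.* Fix an integer $t\ge1$ and build $G$ with
$$L=6\cdot2^tL_0,\qquad L_0=(B+1)(k-1)!\,2^{t(k-2)}.$$
Let $P_0$ be a triangle. Obtain $P_{i+1}$ from $P_i$ by bisecting all edges and replacing each triangle by a copy of $G$, attached along its rim. Points of $P_i$ are regarded as probability vectors on its vertices.

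Map $P_{i+1}$ to $P_i$, linearly on simplices, by leaving old vertices and midpoints in place and sending each other vertex to the barycentre of its triangle. Each simplex is mapped into a simplex. Adjacent vertices, which are at distance 2, have images at distance at most $4/3$. So on each simplex the map is $\theta$-Lipschitz, where $\theta=2/3$.

Let $p_i:P_t\to P_i$ be the composite map. Let $X$ be the vertex set of $P_t$, with the metric
$$d(x,y)=\max_{0\le i\le t}\theta^i\|p_ix-p_iy\|.$$
Finally put
$$M=X\times\{0,2^{-t},2\cdot2^{-t},\dots,1\}^{k-2},$$
with the maximum metric. This space can be constructed in time $\nu^{O(t^2)}$.

**8.4. Lemma.** *If the formula is satisfiable, then $M$ is good.*

*Proof.* We first give $X$ a 2-weighting with ratio 9 at each scale $r$. For $r>\theta$ use a constant vector. For $r\le\theta^{t+1}$ use $\mu_x=e_x$.

Otherwise $\theta^{i+2}<r\le\theta^{i+1}$ for some $0\le i<t$. Label the vertices of $P_{i+1}$ by vertices of $P_i$: an old vertex by itself, a midpoint by one end of its edge, and the other vertices by corners of their triangle as in (8.3). Extend the labelling linearly, and let $\mu_x$ be the image of $p_{i+1}x$. It has at most two nonzero entries, and $\|\mu_x-\mu_y\|\le d(x,y)/\theta^{i+1}$.

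If $v$ is in the support of $\mu_x$, then $v$ and $p_ix$ lie in a common simplex. Their images in $P_j$, for $j\le i$, are then within $2\theta^{i-j}$ of each other. The terms of the metric with $j>i$ are at most $2\theta^i$. So points that share a label are at distance at most $4\theta^i<9r$.

An interval has a 2-weighting with ratio 4, by linear interpolation between the multiples of $2r$. To combine the $k-1$ factors of $M$, order each label set. Represent each probability vector by its quantile function, the nondecreasing step function from $[0,1]$ to the labels that has this distribution. To a point of $M$ assign the joint distribution of its $k-1$ quantile functions. These have at most $k-1$ jumps altogether, so the joint distribution has at most $k$ nonzero entries.

If $\mu$ and $\mu'$ have at most two nonzero entries each, their quantile functions differ on a set of measure at most $\frac32\|\mu-\mu'\|$. The joint distribution is therefore $(3k/r)$-Lipschitz. We obtain a $k$-weighting at scale $r/(3k)$ with ratio $27k$. Now apply Lemma 4.2. $\square$

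**8.5. Lemma.** *If the formula is not satisfiable, then $\delta_k(M)\ge t\log(3/2)-\log18$.*

*Proof.* Suppose not. Apply Proposition 3.1 with $c=\theta^{-t}/18$ and $s=2\theta^t$, so that $\lambda s=1/3$.

Let $\Omega=P_0\times[0,1]^{k-2}$ with the maximum metric. It is a $k$-dimensional convex polytope whose centre is at distance at least $1/2$ from its boundary. The map $p:M\to\Omega$, $p(x,y)=(p_0x,y)$, is 1-Lipschitz.

Take a ray in general position with respect to $p(M)$. Let it start at a point $o\in\Omega$ more than $1/3$ from $\partial\Omega$ and leave $\Omega$ through $\partial P_0\times(0,1)^{k-2}$. For a $(k-1)$-simplex $\beta$ on $M$, let $\eta(\beta)\in\{0,\pm1\}$ be the intersection number of the ray with the affine simplex spanned by $p(\beta)$. For a $k$-simplex $\alpha$, the number $\eta(\partial\alpha)$ is $\pm1$ if $o$ lies in the convex hull of $p(\alpha)$, and is zero otherwise.

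On the $(k-1)$-chains of $K(s)$ put
$$z=\eta-\eta\,\partial H.$$
By (3.2), $\partial H\partial\alpha=\partial\alpha$ for $k$-simplices $\alpha$, so $z$ is a cocycle. Its values on simplices are bounded by $B+1$. If $p$ maps a vertex of $\beta$ to $\partial\Omega$, then all vertices of $H\beta$ are mapped into a ball of radius $1/3$ about that point. This ball is convex and misses $o$, so $z(\beta)=\eta(\beta)$.

Triangulate the product of $P_t$ and the $k-2$ subdivided intervals in the standard way, without new vertices. All simplices belong to $K(s)$. Let $Q$ be the fundamental chain of the cube $[0,1]^{k-2}$; for $k=2$ it is a point and $\partial Q=0$. For an edge $e$ of $P_t$ put $\zeta(e)=z(e\times Q)$. Then $|\zeta(e)|\le L_0$.

For a triangle $\tau$ of $P_t$ we have $\partial(\tau\times Q)=\partial\tau\times Q+\tau\times\partial Q$. Moreover $z(\tau\times\partial Q)=\eta(\tau\times\partial Q)=0$, by the choice of the ray. Thus $\zeta$ is an integer 1-cocycle on $P_t$. Its sum round the subdivided boundary of $P_0$ is $\pm1$, because the ray crosses $\partial P_0\times[0,1]^{k-2}$ exactly once.

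Now suppose that $P_{i+1}$ carries an integer 1-cocycle bounded by $2^{t-i-1}L_0$. In each copy of $G$, its sums round the hexagons are bounded by $L$. By (8.2) and Lemma 8.1, its sum round the rim is zero. Adding its values on the two halves of each edge therefore gives a cocycle on $P_i$. This is bounded by $2^{t-i}L_0$ and has the same sum round the boundary of $P_0$.

Starting from $\zeta$, we arrive at a cocycle on the triangle $P_0$ with sum $\pm1$ round its boundary. That is impossible. $\square$

*Proof of Theorem 2.4.* For (i), take a constant $t$ with $t\log(3/2)-\log18>b$. The construction takes polynomial time, and Lemmas 8.4 and 8.5 apply.

For (ii), choose an integer $m\ge1$ with $(2m+1)\varepsilon>1/2$, and take $t=\lceil(\log\nu)^m\rceil$. The construction takes quasi-polynomial time and $\log n=O((\log\nu)^{2m+1})$. Hence $(\log n)^{1/2-\varepsilon}=o(t)$. Run the supposed algorithm on $M$, and test whether its output is a $k$-fold classification with distortion less than $(3/2)^t/18$. For large $\nu$, the two lemmas show that this happens exactly when the formula is satisfiable. $\square$

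**8.6. Remark.** I do not know whether, for general metric spaces, the dependence on $n$ in Theorem 2.3 can be removed, even if a larger bounded number of extra classes is allowed.
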